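\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rem}{\medskip\noindent Remark. }
\newcommand{\Prf}{\medskip\noindent{\it Proof.} }

\begin{document}
\begin{center}
{\bf A Short Proof of Moment Convergence for\\ Maximum Deviations of Spectral Density Estimates}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wu and Zaffaroni (2015) state that the centered maximum deviation of each entry of a lag-window spectral matrix estimate has asymptotically Gumbel moments. We give a short self-contained proof under their assumptions and for their full range of moments. For diagonal entries the theorem holds as stated. For off-diagonal entries the stated centering and scale are incorrect, and the same proof gives the correct ones.
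\end{abstract}

\section{Introduction}

Let $\epsilon_t$, $t\in\mathbb Z$, be iid random vectors and let
\[
{\bf Z}_t=(Z_{1t},\ldots,Z_{nt})'={\bf R}(\ldots,\epsilon_{t-1},\epsilon_t)
\]
be a real process with mean zero, autocovariances ${\bf\Gamma}(u)=\E{\bf Z}_0{\bf Z}_u'$ and spectral density matrix ${\bf f}(\lambda)=(2\pi)^{-1}\sum_u e^{-\imath u\lambda}{\bf\Gamma}(u)$. Given a kernel $K$ and a window size $B=B_T$, the lag-window estimate of the entry $f_{ij}$ is
\[
\hat f_{Tij}(\lambda)=\frac1{2\pi T}\sum_{t,s=1}^T w_{s-t}\,e^{-\imath(s-t)\lambda}Z_{it}Z_{js},\qquad w_u=K(u/B).
\]
Put $\kappa=\int K^2$ and $\lambda_l=\pi l/B$. Our subject is the statistic
\[
M_T=\max_{0\le l\le B}\ \frac TB\,\frac{|\hat f_{Tij}(\lambda_l)-\E\hat f_{Tij}(\lambda_l)|^2}{\kappa f_{ii}(\lambda_l)f_{jj}(\lambda_l)},
\]
a maximum over $N=\lfloor B\rfloor+1$ frequencies. The main result of Wu and Zaffaroni (2015) is their Theorem 5, whose scalar case is their Theorem 1. It concerns the moments of $M_T-2\log B+\log(\pi\log B)$. Theorem \ref{T3} below proves it for $i=j$, and disproves and corrects it for $i\ne j$. Our comments refer to the 2015 preprint; we make no claim about the later article of Wu and Zaffaroni (2018).

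Dependence is measured as in Wu (2005). Let $Z_{it,\{0\}}$ be the value of $Z_{it}$ after $\epsilon_0$ has been replaced by an independent copy, write $\|\cdot\|_p$ for the $L^p$ norm, and set
\[
\delta_{t,p}=\max_{i}\|Z_{it}-Z_{it,\{0\}}\|_p .
\]
A sequence is $m$-dependent if any two subfamilies whose index sets are more than $m$ apart are independent. For a function or vector $P$ we write $|P|_\infty$ for its largest modulus and, if $P$ is random, $\|P\|_{\nu,\infty}=\|\,|P|_\infty\|_\nu$. Throughout, $T$ is large and the constants $C,\eta>0$ may change from line to line. All $O$ and $o$ terms are uniform in the frequencies and indices involved.

\section{Univariate case}

Let $n=1$ and $\min_\lambda f(\lambda)>0$. The weak limit of $M_T$ was found by Woodroofe and Van Ness (1967) for linear processes and by Liu and Wu (2010) for nonlinear ones. The following conditions come from the latter paper and are those of Wu and Zaffaroni (2015), except that we omit the restriction $\kappa<1$.

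\medskip\noindent
{\em Assumption 1. The kernel $K$ is even and bounded, vanishes outside $[-1,1]$, and is continuous at $0$ with $K(0)=1$. Moreover $\sum_{u\in\mathbb Z}\sup_{|s-u|<1}|K(ux)-K(sx)|=O(1)$ as $x\to0$.}

\medskip\noindent
{\em Assumption 2. For some $0<\underline b<b<1$ and $c_1,c_2>0$, eventually $c_1T^{\underline b}<B<c_2T^b$.}

\medskip\noindent
{\em Assumption 3. For some $p>4$ and $0<\rho<1$, $\max_i\|Z_{i0}\|_p<\infty$ and $\delta_{t,p}=O(\rho^t)$.}

\begin{theorem}\label{T1}
(Theorem 1 of Wu and Zaffaroni (2015)) Let $G$ have distribution function $\exp(-e^{-x/2})$. Under Assumptions 1--3, for every $1\le\nu<p/4$,
\begin{equation}\label{main}
\|M_T-2\log B+\log(\pi\log B)\|_\nu\to\|G\|_\nu .
\end{equation}
\end{theorem}

\Rem The original argument has two inputs. One is the weak limit of Liu and Wu (2010), obtained through $m$-dependent approximation at several scales, martingale approximation, two truncations, and big and small blocks. The other is a moment bound derived from the large deviation inequalities of Xiao and Wu (2012). That bound gives only $\|M_T\|_\nu=O(\log B)$, which does not imply uniform integrability after centering.

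We use neither input. Our starting point is that a stretch of $O(B)$ observations contributes at most $BT^{o(1)}$ to $T(\hat f_T-\E\hat f_T)$, in $L^{p/2}$ and {\em with the supremum over frequencies inside the norm} (Lemma \ref{Lblock}). So Lyapunov's condition holds in the maximum norm, and one Gaussian interpolation gives the law of $M_T$ with error $O(T^{-\eta})$. With so small an error, the crude bound $\|M_T\|_{p/4}\le T^{o(1)}$ suffices for uniform integrability.

\Rem The closest work in method is Kreiss, Leucht and Paparoditis (2024), who obtain a Gaussian approximation with polynomial error by Lindeberg's method and blocking. They allow polynomial decay of $\delta_{t,p}$ but assume $p>16$. Chang, Jiang, McElroy and Shao (2023) give a Gaussian approximation for spectral matrices of high-dimensional mixing processes with sub-Gaussian tails.

\Prf Take $n=1$ in Theorem \ref{T3}. QED

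\section{Multivariate case}

Now let $n\ge1$ and suppose, as Wu and Zaffaroni (2015) do, that the eigenvalues of ${\bf f}(\lambda)$ are bounded away from zero. Fix $i$ and $j$, possibly equal. The law of $M_T$ is governed by the squared coherence $c(\lambda)$. Set
\[
c(\lambda)=\frac{|f_{ij}(\lambda)|^2}{f_{ii}(\lambda)f_{jj}(\lambda)},\qquad \sigma=1+\max_{0\le\lambda\le\pi}c(\lambda).
\]
The function $c$ is continuous under Assumption 3. If $i=j$ then $c\equiv1$ and $\sigma=2$. If $i\ne j$ then $1\le\sigma<2$, by positive definiteness. For $y\ge0$ define
\[
\Lambda(y)=\sum_{0\le l\le B}\frac1\pi\int_0^\pi\exp\Big(-\frac{y}{1+c(\lambda_l)\cos\phi}\Big)\,d\phi .
\]
This is an expected number of Gaussian exceedances. Indeed, let $z$ be a centered Gaussian vector in $\mathbb C=\mathbb R^2$ with $\E|z|^2=\alpha$ and $|\E z^2|=\beta$. Its covariance matrix has eigenvalues $(\alpha\pm\beta)/2$, and polar coordinates give
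\begin{equation}\label{polar}
\PP(|z|^2>y)=\frac1\pi\int_0^\pi\exp\Big(-\frac y{\alpha+\beta\cos\phi}\Big)\,d\phi .
\end{equation}

Since $\Lambda$ decreases continuously from $N$ to $0$, there is a unique $a_T$ with $\Lambda(a_T)=1$. We have
\begin{equation}\label{Lam}
\Lambda(y+x)\le e^{-x/\sigma}\Lambda(y)\quad(x,y\ge0),\qquad a_T\sim\sigma\log B .
\end{equation}
The inequality holds for each integrand, and it gives $a_T\le\sigma\log N$. Conversely, if $0<\sigma'<\sigma$, then $1+c(\lambda)\cos\phi>\sigma'$ on a rectangle in $[0,\pi]^2$. Hence $\Lambda(y)\ge C^{-1}Be^{-y/\sigma'}$ and $a_T\ge\sigma'\log B-O(1)$.

\begin{theorem}\label{T2}
Under Assumptions 1--3, $\|M_T\|_{p/4}\le T^{o(1)}$ and, for some $\eta>0$,
\begin{equation}\label{kol}
\sup_{y\ge0}\big|\PP(M_T\le y)-e^{-\Lambda(y)}\big|=O(T^{-\eta}).
\end{equation}
\end{theorem}

The proof is in the Appendix. The moment theorem follows quickly from it.

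\begin{theorem}\label{T3}
Under Assumptions 1--3, for all $i,j$ and every $1\le\nu<p/4$,
\[
M_T-a_T\Rightarrow\frac\sigma2\,G,\qquad \|M_T-a_T\|_\nu\to\frac\sigma2\,\|G\|_\nu .
\]
If $i=j$, then $a_T=2\log B-\log(\pi\log B)+o(1)$ and (\ref{main}) holds. If $i\ne j$, the left side of (\ref{main}) tends to infinity.
\end{theorem}

\Prf By H\"older's inequality $\log\Lambda$ is convex. It equals $\log N$ at $0$ and vanishes at $a_T$. Comparing slopes of chords and using (\ref{Lam}),
\[
-\frac{\log N}{a_T}\le\frac{\log\Lambda(a_T+x)}{x}\le-\frac1\sigma\qquad(x\ge-a_T,\ x\ne0).
\]
Thus $\Lambda(a_T+x)\to e^{-x/\sigma}$, and (\ref{kol}) gives the weak limit. The upper bound and (\ref{kol}) also give, for $x>0$,
\[
\PP(|M_T-a_T|>x)\le e^{-x/\sigma}+\exp(-e^{x/\sigma})+CT^{-\eta}.
\]
Integrate this against $\nu x^{\nu-1}$ up to $x_T=T^{\eta/\nu}$, and use the moment bound of Theorem \ref{T2} beyond $x_T$:
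\[
\E|M_T-a_T|^\nu\le C+CT^{-\eta}x_T^\nu+x_T^{\nu-p/4}\,\E|M_T-a_T|^{p/4}=O(1).
\]
As this holds for every $\nu<p/4$, each such power is uniformly integrable, and the moments converge.

If $i=j$, then (\ref{polar}) shows that $\Lambda(y)=N\,\PP(\chi_1^2>y)\sim B\sqrt{2/(\pi y)}\,e^{-y/2}$ as $B,y\to\infty$. At $y=2\log B-\log(\pi\log B)+x$ this tends to $e^{-x/2}$, which identifies $a_T$. If $i\ne j$, then (\ref{Lam}) shows that the left side of (\ref{main}) is asymptotic to $(2-\sigma)\log B$. QED

\Rem For two independent white noises, $c\equiv0$ and $a_T=\log N$. The normalized squared errors are then asymptotically standard exponential rather than $\chi^2_1$. The weak limit in Theorem 2 of Wu and Zaffaroni (2015) needs the same correction for $i\ne j$. The bivariate normal limit at a single frequency is classical (Hannan (1970)). Krampe and Paparoditis (2022) standardize real and imaginary parts jointly in their tests for coherences, and so work with maxima of $\chi^2_2$ variables.

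\section{Appendix}

We prove Theorem \ref{T2}. Let $m=\lceil\log^2T\rceil$, and let $X_t$ and $Y_t$ be the conditional expectations of $Z_{it}$ and $Z_{jt}$ given $\epsilon_{t-m},\ldots,\epsilon_t$. This is the $m$-dependent approximation of Liu and Wu (2010). Adding $\epsilon_{t-s}$ to the conditioning variables $\epsilon_{t-s+1},\ldots,\epsilon_t$ changes either conditional expectation by at most $\delta_{s,p}$ in $L^p$. Summing over $s>m$,
\[
\|Z_{it}-X_t\|_p+\|Z_{jt}-Y_t\|_p=O(\rho^m),
\]
which is smaller than every power of $1/T$. The same bound with $|u|-1$ in place of $m$ gives ${\bf\Gamma}(u)=O(\rho^{|u|})$. Hence the covariances $\gamma_{XY}(v)=\E X_0Y_v$, which vanish for $|v|>m$, satisfy
\begin{equation}\label{gam}
\sum_v|\gamma_{XY}(v)-\Gamma_{ij}(v)|=O(m\rho^m),
\end{equation}
and likewise for $\gamma_{XX}$ and $\gamma_{YY}$. Put
\[
Q(\lambda)=\sum_{t,s=1}^Tw_{s-t}\,e^{-\imath(s-t)\lambda}(X_tY_s-\E X_tY_s).
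\]
A term by term comparison gives
\begin{equation}\label{approx}
\|2\pi T(\hat f_{Tij}-\E\hat f_{Tij})-Q\|_{p/2,\infty}=O(T^2\rho^m).
\end{equation}
Cut $\{1,\ldots,T\}$ into $h=O(T/B)$ consecutive intervals $I_k$ of length $\lceil3B\rceil$, the last possibly shorter. Let $V_k$ be the part of $Q$ with $t\in I_k$. It depends only on the innovations with index in $[\min I_k-B-m,\ \max I_k+B]$. So $Q=\sum_kV_k$ is a sum of $1$-dependent terms.

\begin{lemma}\label{Lmax}
(After Salem and Zygmund (1954)) Let $P_1,\ldots,P_d$ be centered random trigonometric polynomials of degree at most $T$, and let $\nu\ge1$. If they are independent, then
\begin{equation}\label{sq}
\Big\|\sum_kP_k\Big\|_{\nu,\infty}\le C_\nu\sqrt{\log T}\,\Big\|\Big(\sum_k|P_k|^2\Big)^{1/2}\Big\|_{\nu,\infty}.
\end{equation}
If they are $m'$-dependent, the left side is at most
\[
C_\nu(m'+1)\sqrt{\log T}\,d^{\max(1/2,1/\nu)}\max_k\|P_k\|_{\nu,\infty}.
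\]
\end{lemma}

\Prf Bernstein's inequality $|P'|_\infty\le T|P|_\infty$ shows that $|P|_\infty$ is at most twice the maximum of $|P|$ over $7T$ equally spaced points of the circle. By symmetrization we may multiply the $P_k$ by independent random signs, at the cost of a factor $2$. Conditionally on the $P_k$, Hoeffding's inequality and a union bound over the $7T$ points give (\ref{sq}).

For $\nu\ge2$ the norm on the right of (\ref{sq}) is at most $(\sum_k\|P_k\|_{\nu,\infty}^2)^{1/2}$, by Minkowski's inequality. For $\nu\le2$ it is at most $(\sum_k\|P_k\|_{\nu,\infty}^\nu)^{1/\nu}$. Apply this to each residue class modulo $m'+1$. QED

\begin{lemma}\label{Lblock}
$\max_k\|V_k\|_{p/2,\infty}\le BT^{o(1)}$ and $\|Q\|_{p/2,\infty}\le\sqrt{TB}\,T^{o(1)}$.
\end{lemma}

\Prf Assumption 1 gives $\sum_u|w_{u+1}-w_u|=O(1)$. By summation by parts, the spectral window $W(\theta)=(2\pi)^{-1}\sum_uw_ue^{-\imath u\theta}$ satisfies $|W(\theta)|\le C\min(B,1/|\theta|)$ on $[-\pi,\pi]$. Thus $\int_{-\pi}^\pi|W|=O(\log B)$. Let $J_k$ be the set of $s\in\{1,\ldots,T\}$ within distance $B$ of $I_k$. Before centering, $V_k(\lambda)$ equals
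\[
\int_{-\pi}^\pi W(\lambda-\theta)\Big(\sum_{t\in I_k}X_te^{\imath t\theta}\Big)\Big(\sum_{s\in J_k}Y_se^{-\imath s\theta}\Big)\,d\theta .
\]
By Lemma \ref{Lmax}, each of the two sums has $\|\cdot\|_{p,\infty}$ norm $O(m\sqrt{B\log T})$. The Cauchy--Schwarz inequality gives the first claim. Lemma \ref{Lmax} applied to the $V_k$ gives the second. QED

\medskip
The next lemma is the classical covariance formula (see Hannan (1970)) with a uniform remainder. Define the real even function
\[
r(\theta)=\frac1{\kappa B}\sum_uw_u^2e^{-\imath u\theta}.
\]

\begin{lemma}\label{Lcov}
For all real $\lambda,\mu$,
\begin{equation}\label{cov}
\frac{\E Q(\lambda)Q(\mu)}{4\pi^2\kappa TB}=f_{ii}(\mu)f_{jj}(\mu)\,r(\lambda+\mu)+f_{ij}(\mu)^2\,r(\lambda-\mu)+O(T^{-\eta}).
\end{equation}
Moreover $|r(\theta)|\le r(0)=1+O(1/B)$ and $|r(\theta)|\le C/(B|\sin(\theta/2)|)$, and there is a constant $r_*\in(0,1)$ with $|r(\lambda_l)|\le r_*$ for $1\le l\le B$.
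\end{lemma}

\Prf Expand the left side using
\begin{equation}\label{cum}
\begin{split}
\Cov(X_tY_s,X_{t'}Y_{s'})={}&\gamma_{XX}(t'-t)\gamma_{YY}(s'-s)+\gamma_{XY}(s'-t)\gamma_{XY}(s-t')\\
&+\operatorname{cum}(X_t,Y_s,X_{t'},Y_{s'}).
\end{split}
\end{equation}
The cumulant is bounded, and it vanishes unless all four indices are within $3m$ of each other. It contributes $O(Tm^3)$.

In each product call the two arguments $v,v'$, so that $|v|,|v'|\le m$, and put $u=s-t$. The lag $s'-t'$ equals $u+v'-v$ in the first product and $-u+v+v'$ in the second. For given $v,v'$ and $|u|\le B$ there are $T-O(B)$ admissible $t$. Replacing this number by $T$ costs $O(B^2m^2)$ in total. Replacing $w_{s'-t'}$ by $w_u$ costs $O(Tm^3)$, since $w$ is even and of bounded variation. What remains is
\begin{multline*}
\kappa TB\sum_{v,v'}\Big[r(\lambda+\mu)\,\gamma_{XX}(v)\gamma_{YY}(v')e^{-\imath(v'-v)\mu}\\
+r(\lambda-\mu)\,\gamma_{XY}(v)\gamma_{XY}(v')e^{-\imath(v+v')\mu}\Big].
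\end{multline*}
Now (\ref{gam}) and Assumption 2 give (\ref{cov}).

Summation by parts gives the decay of $r$; in particular $|r(\lambda_l)|\le C/l$ for $1\le l\le B$. For fixed $l$, Assumption 1 gives the Riemann sum estimate
\[
r(\lambda_l)=\kappa^{-1}\int K^2(x)\cos(\pi lx)\,dx+O(1/B).
\]
The main term is $1$ for $l=0$ and has modulus less than $1$ otherwise. This proves the remaining claims. QED

\medskip
We compare with a Gaussian vector by Slepian--Stein interpolation, as in R\"ollin (2013) and Chernozhukov, Chetverikov and Kato (2013). Covariances and derivatives on $\mathbb C^N$ refer to its $2N$ real coordinates.

\begin{lemma}\label{Lclt}
Let $S=\xi_1+\cdots+\xi_h$ be a sum of centered $1$-dependent vectors in $\mathbb C^N$. Let $S^*$ be any random vector and $\zeta$ a centered Gaussian vector in $\mathbb C^N$, and let $\Delta$ be the largest absolute entry of $\Cov S-\Cov\zeta$. For $0<\vartheta\le1$ and an integer $q\ge2+\log N$, put
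\[
\tau=(2N)^{1/q},\qquad \varepsilon=\E|S^*-S|_\infty+\Delta+h\max_k\E|\xi_k|_\infty^{2+\vartheta}.
\]
Then for all $y\ge1$, with an absolute constant $C$,
\[
\PP(|\zeta|_\infty^2\le y/\tau)-Cq^3\varepsilon\le\PP(|S^*|_\infty^2\le y)\le\PP(|\zeta|_\infty^2\le\tau y)+Cq^3\varepsilon .
\]
\end{lemma}

\Prf Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $F=\psi\circ\Phi$, where $\Phi(x)=\sum_l(|x_l|^2/y)^q$. Then
\[
1\{|x|_\infty^2\le y/\tau\}\le F(x)\le1\{|x|_\infty^2\le y\}.
\]
Where $\Phi\le1$, the absolute values of the partial derivatives of $\Phi$ of order $d\le3$ sum to at most
\[
Cq^d\sum_l(|x_l|^2/y)^{q-d/2}\le Cq^dN^{d/(2q)}\le Cq^d,
\]
by H\"older's inequality. Elsewhere $F$ vanishes. So the absolute partial derivatives of $F$ of orders one to three sum to at most $Cq^3$. In particular $|\E F(S^*)-\E F(S)|\le Cq^3\varepsilon$, and the absolute entries of $D^2F(x)-D^2F(\tilde x)$ sum to at most $Cq^3\min(1,|x-\tilde x|_\infty)\le Cq^3|x-\tilde x|_\infty^\vartheta$.

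Take $\zeta$ independent of the $\xi_k$ and let $H=\sqrt t\,S+\sqrt{1-t}\,\zeta$, $0<t<1$. Write $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Gaussian integration by parts gives
\[
2\frac d{dt}\E F(H)=\sum_kt^{-1/2}\E\langle DF(H),\xi_k\rangle-\langle\E D^2F(H),\Cov\zeta\rangle .
\]
Let $U_k=\sum_{|k'-k|\le1}\xi_{k'}$ and $\tilde U_k=\sum_{|k'-k|\le2}\xi_{k'}$. Since $\xi_k$ is centered and independent of $H-\sqrt t\,U_k$, the $k$th summand equals
\[
\int_0^1\E\langle D^2F(H-s\sqrt t\,U_k),\ \xi_k\otimes U_k\rangle\,ds .
\]
Move the argument of $D^2F$ to $H-\sqrt t\,\tilde U_k$. This is independent of $(\xi_k,U_k)$, so the expectation factorizes. Then move the argument to $H$. By H\"older's inequality each move costs at most $Cq^3\max_{k'}\E|\xi_{k'}|_\infty^{2+\vartheta}$, and the result is $\langle\E D^2F(H),\E\,\xi_k\otimes U_k\rangle$.

As $\sum_k\E\,\xi_k\otimes U_k=\Cov S$, the derivative is bounded by $Cq^3\varepsilon$. Hence $|\E F(S^*)-\E F(\zeta)|\le Cq^3\varepsilon$. Use this at the levels $y$ and $\tau y$. QED

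\medskip
We shall apply the lemma to the vector $S$ with coordinates
\[
S_l=Q(\lambda_l)/\omega_l,\qquad \omega_l=2\pi\{\kappa TBf_{ii}(\lambda_l)f_{jj}(\lambda_l)\}^{1/2},\qquad 0\le l\le B.
\]
Because it tolerates a small covariance error, we can choose $\zeta$ with a short range of dependence. Let $\Sigma_{kl}$ be the $2\times2$ matrix $\Cov(S_k,S_l)$. Let $\zeta$ be centered Gaussian with
\[
\Cov(\zeta_k,\zeta_l)=(1-|k-l|/L)_+\,\Sigma_{kl},\qquad L=\lceil B^{(1-r_*)/5}\rceil .
\]
This is a covariance matrix: the triangular weights are positive semidefinite, and entrywise products preserve that property.

\begin{lemma}\label{Lgauss}
For this $\zeta$, $\Delta=O(T^{-\eta})$. If $y_T\sim\sigma\log B$, then uniformly in $y\ge y_T$,
\[
|y\Lambda'(y)|\le T^{o(1)},\qquad \PP(|\zeta|_\infty^2\le y)=e^{-\Lambda(y)}+O(T^{-\eta}).
\]
\end{lemma}

\Prf The entries of $\Sigma_{kl}$ are real-linear functions of $\E S_kS_l$ and $\E S_k\bar S_l$. Both are given by (\ref{cov}), since $\overline{Q(\mu)}=Q(-\mu)$. As $\min(k+l,2B-k-l)\ge|k-l|$, Lemma \ref{Lcov} yields $\Sigma_{kl}=O((1+|k-l|)^{-1}+T^{-\eta})$. Hence $\Delta=O(1/L+T^{-\eta})$.

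Next, if $y\ge y_T$ and $0<v\le\sigma+o(1)$, then $x=y/v\ge(1+o(1))\log B$, and so
\begin{equation}\label{exp}
e^{-y/v}+|y\,\partial_ye^{-y/v}|+|\partial_ve^{-y/v}|\le(1+x+x^2)e^{-x}\le B^{-1+o(1)}.
\end{equation}
This gives the bound on $y\Lambda'(y)$. For the last claim let $A_l=\{|\zeta_l|^2>y\}$, and call $l$ interior if $L\le l\le B-L$.

{\it Single exceedances.} For every $l$, Lemma \ref{Lcov} gives $|\E\zeta_l^2|\le\E|\zeta_l|^2\le2+o(1)$. So $\PP(A_l)\le B^{-1/4+o(1)}$ by (\ref{polar}). The $O(B^{1/5})$ indices that are not interior can therefore be discarded, at a cost $O(T^{-\eta})$. From now on $k$ and $l$ are interior. Then $r(\lambda_k+\lambda_l)=O(1/L)$, and so
\[
\E|\zeta_l|^2=1+O(T^{-\eta}),\qquad|\E\zeta_l^2|=c(\lambda_l)+O(T^{-\eta}).
\]
By (\ref{polar}), (\ref{exp}) and the mean value theorem, $\PP(A_l)$ differs from the $l$th term of $\Lambda(y)$ by at most $T^{-\eta}B^{-1+o(1)}$. Every term of $\Lambda(y)$, including the discarded ones, is at most $B^{-1+o(1)}$. Thus
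\begin{equation}\label{single}
\PP(A_l)\le B^{-1+o(1)},\qquad\sum_{l\ {\rm interior}}\PP(A_l)=\Lambda(y)+O(T^{-\eta}).
\end{equation}

{\it Pairs.} Let $0<l-k<L$. By (\ref{cov}) and the uniform continuity of ${\bf f}$,
\[
\Sigma_{kk}=\Sigma_{ll}+o(1),\qquad\Sigma_{kl}=r(\lambda_{l-k})\Sigma_{ll}+o(1).
\]
The eigenvalues of $\Sigma_{ll}$ are at most $\sigma/2+o(1)$. So those of the covariance matrix of $(\zeta_k,\zeta_l)\in\mathbb R^4$ are at most $(1+r_*)\sigma/2+o(1)$. Since $\PP(\chi_4^2>2x)=(1+x)e^{-x}$,
\begin{equation}\label{pair}
\PP(A_k\cap A_l)\le\PP(|\zeta_k|^2+|\zeta_l|^2>2y)\le B^{-2/(1+r_*)+o(1)}.
\end{equation}

{\it No exceedance.} That rare pairs suffice under finite dependence goes back to Watson (1954). Let $D_l$ be the event that no $A_k$ with interior $k\le l$ occurs. Then $A_l$ is independent of $D_{l-L}$, and $D_{l-L}\setminus D_{l-1}\subset\bigcup_{l-L<k<l}A_k$. Therefore
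\[
\big|\PP(D_l)-(1-\PP(A_l))\PP(D_{l-1})\big|\le\sum_{l-L<k<l}\big[\PP(A_k\cap A_l)+\PP(A_k)\PP(A_l)\big].
\]
Replace $1-\PP(A_l)$ by $e^{-\PP(A_l)}$, at a cost $\PP(A_l)^2$, and iterate over $l$. By (\ref{single}) and (\ref{pair}), the probability of no interior exceedance differs from $\exp(-\sum_l\PP(A_l))$ by at most
\[
NLB^{-2/(1+r_*)+o(1)}\le LB^{-(1-r_*)/2+o(1)}=O(T^{-\eta}).
\]
Now use the second part of (\ref{single}). QED

\medskip\noindent
{\it Proof of Theorem \ref{T2}.} We have $M_T=|S^*|_\infty^2$, where $S_l^*=2\pi T(\hat f_{Tij}-\E\hat f_{Tij})(\lambda_l)/\omega_l$. The moment bound follows from (\ref{approx}) and Lemma \ref{Lblock}.

Apply Lemma \ref{Lclt} with $\xi_k=(V_k(\lambda_l)/\omega_l)_l$ and $\vartheta=\min(1,p/2-2)>0$. By Lemma \ref{Lblock},
\[
h\max_k\E|\xi_k|_\infty^{2+\vartheta}\le(B/T)^{\vartheta/2}\,T^{o(1)}.
\]
Together with (\ref{approx}) and Lemma \ref{Lgauss}, this gives $\varepsilon=O(T^{-\eta_0})$ for some $\eta_0>0$. Choose $q=\lceil T^{\eta_0/4}\rceil$, so that $q^3\varepsilon$ and $\log\tau$ are $O(T^{-\eta})$.

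Let $y_0=a_T-\sigma\log\log T$. By (\ref{Lam}), Lemma \ref{Lgauss} applies with $y_T=y_0/\tau$. For $y\ge y_0$ it gives
\[
\PP(|\zeta|_\infty^2\le\tau^{\pm1}y)=e^{-\Lambda(\tau^{\pm1}y)}+O(T^{-\eta})=e^{-\Lambda(y)}+O(T^{-\eta}).
\]
So Lemma \ref{Lclt} proves (\ref{kol}) for $y\ge y_0$. Finally $\Lambda(y_0)\ge\log T$ by (\ref{Lam}). Both terms in (\ref{kol}) are therefore $O(T^{-\eta})$ at $y_0$, and by monotonicity also for $y<y_0$. QED

\Rem The uniform rate in Lemma 10 of Wu and Zaffaroni (2015),
\[
\|\hat f_{Tij}-\E\hat f_{Tij}\|_{p/2,\infty}=O\big(\sqrt{B\log B/T}\big),
\]
was not needed above, but the same lemmas yield it. Apply (\ref{sq}) to the odd and to the even blocks:
\[
\|Q\|_{p/2,\infty}^2\le C\log T\,\Big\|\sum_k|V_k|^2\Big\|_{p/4,\infty}.
\]
Taking absolute values in (\ref{cum}) and using (\ref{gam}) gives $\E|V_k(\lambda)|^2=O(B^2+Bm^3)$. So the sum on the right has mean $O(TB)$, uniformly in $\lambda$. The $|V_k|^2$ are $1$-dependent trigonometric polynomials of degree at most $2B$. By Lemmas \ref{Lmax} and \ref{Lblock}, the centered sum has norm at most $h^{\max(1/2,4/p)}B^2T^{o(1)}=o(TB)$. The rate follows from (\ref{approx}) and $\log T=O(\log B)$.

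\section{References}

\newcommand{\rf}{\par\noindent\hangindent2.3em\hangafter1 }

\rf Chang, J., Jiang, Q., McElroy, T.S. and Shao, X. (2023) Statistical inference for high-dimensional spectral density matrix. arXiv:2212.13686.

\rf Chernozhukov, V., Chetverikov, D. and Kato, K. (2013) Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Annals of Statistics, 41, 2786--2819.

\rf Hannan, E.J. (1970) Multiple Time Series. New York: Wiley.

\rf Krampe, J. and Paparoditis, E. (2022) Frequency domain statistical inference for high-dimensional time series. arXiv:2206.02250.

\rf Kreiss, J.-P., Leucht, A. and Paparoditis, E. (2024) Gaussian approximation for lag-window estimators and the construction of confidence bands for the spectral density. arXiv:2407.12316.

\rf Liu, W. and Wu, W.B. (2010) Asymptotics of spectral density estimates. Econometric Theory, 26, 1218--1245.

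\rf R\"ollin, A. (2013) Stein's method in high dimensions with applications. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 49, 529--549.

\rf Salem, R. and Zygmund, A. (1954) Some properties of trigonometric series whose terms have random signs. Acta Mathematica, 91, 245--301.

\rf Watson, G.S. (1954) Extreme values in samples from $m$-dependent stationary stochastic processes. Annals of Mathematical Statistics, 25, 798--800.

\rf Woodroofe, M.B. and Van Ness, J.W. (1967) The maximum deviation of sample spectral densities. Annals of Mathematical Statistics, 38, 1558--1569.

\rf Wu, W.B. (2005) Nonlinear system theory: another look at dependence. Proceedings of the National Academy of Sciences, 102, 14150--14154.

\rf Wu, W.B. and Zaffaroni, P. (2015) Uniform convergence of multivariate spectral density estimates. arXiv:1505.03659.

\rf Wu, W.B. and Zaffaroni, P. (2018) Asymptotic theory for spectral density estimates of general multivariate time series. Econometric Theory, 34, 1--22.

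\rf Xiao, H. and Wu, W.B. (2012) Covariance matrix estimation for stationary time series. Annals of Statistics, 40, 466--493.

\end{document}
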